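# Corrected approximate Laplace approximations: the exact model posterior at least-squares cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Laplace approximation (ALA) of Rossell, Abril and Bhattacharya scores a regression model at the cost of one least-squares problem. Its posterior concentrates when signals are strong, but on a model that can differ from the one selected by exact inference. We multiply an ALA taken at a shared pilot estimate by a random factor, and prove that the resulting posterior over models is within $O(\epsilon)$ of the exact posterior in $L_1$. For well-conditioned models with at most $d$ parameters, the cost per model is $d^3/\epsilon^2$ up to logarithmic factors, whatever the sample size $n$. No condition on signal strength or correct specification is needed. In logistic regression with $p$ sub-Gaussian covariates, the result holds when $d\log(np)\log n$ is below a small multiple of $n$. The costlier Laplace approximation can already fail when $d\gg\sqrt n$. We deduce concentration rates on the Kullback–Leibler optimal model.

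---

Bayesian model selection requires the integrated likelihood $p(y\mid\gamma)$ of every model $\gamma$ that one visits. For a model with $p_\gamma$ parameters, the Laplace approximation (LA) spends order $np_\gamma^2$ operations on each Newton iteration. Rossell, Abril and Bhattacharya (2021), RAB hereafter, instead expand the log-likelihood once, at zero. Given statistics shared by all models, their ALA costs $O(p_\gamma^3)$.

The main result of RAB, their Theorem 4, gives high-dimensional $L_1$ rates at which the ALA posterior converges to a point mass. It has three restrictions.

- The limit is a model defined by linear projection, which need not be the Kullback–Leibler (KL) optimal model.
- Its centred sub-Gaussian condition forces $E(y)$ to be linear in the covariates, which generally fails under a logistic model.
- The signal of each active group must exceed the number of active groups times a logarithm. The theorem is silent when the posterior is spread over several models.

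RAB also observe that the ALA does not estimate $p(y\mid\gamma)$ consistently and that importance weights based on it can degenerate. They leave open the theory for other expansion points and the combination with exact computation.

Our main contribution replaces convergence to a point mass by convergence to the exact posterior, while keeping a cost per model that depends on $n$ only through logarithms. The guarantee holds for each fixed dataset satisfying our conditions, and allows models of size nearly linear in $n$.

The idea is as follows, ignoring logarithms. Expand the log-likelihood at a sparse pilot estimate. Under the Gaussian distribution that the ALA integrates, the Taylor remainder has variance of order $d^2/n$. If $d^2\le n$, one Gaussian draw is an adequate importance sample, and the remainder can be estimated from $d^2$ observations. If $d^2>n$, importance sampling degenerates, but $d^2/n$ annealing steps suffice. Each step needs a few Gibbs sweeps of cost $nd$, so the sample size cancels: $(d^2/n)\times nd=d^3$.

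The closest work on the ALA uses a better expansion point. Hou et al. (2024) take one Newton step per model from a pilot, at cost $np_\gamma^2$, and prove selection consistency. Liang et al. (2023) adapt a shared expansion point to build MCMC proposals. Uniform accuracy of the LA over sparse models was studied by Barber et al. (2016), and by Lee et al. (2025) for $s$ active variables with $s^3\log p=o(n)$. Li and Lu (2026) obtain selection consistency and a Gaussian limit under $s^2\log p=o(n)$ and a signal condition. For a single model, the LA is accurate when $p_\gamma^2\ll n$ (Katsevich, 2024). The expansions of Katsevich and Katsevich (2026) reach nearly linear dimension through derivative tensors of increasing order. We know of no earlier guarantee that approximates the model posterior in this range at least-squares cost.

The Monte Carlo ingredients are known. We use Taylor control variates (Bardenet et al., 2017; Quiroz et al., 2019; Gunawan et al., 2020), the Poisson estimator (Beskos et al., 2006) and annealed importance sampling (Neal, 2001). We analyse annealing through a divergence between path laws, as do Guo et al. (2025). Gibbs updates use cached linear predictors (Luu et al., 2025) and the contraction theorem of Ascolani et al. (2024). What is new is that one quadratic shared by all models makes their total cost that of least squares.

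Sections 1 and 2 describe the likelihood and prior, and Section 3 defines the corrected ALA. Section 4 states the theory, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the supplementary material.

## 1. Likelihood

Let $Z$ be an $n\times p$ design, $n\ge3$, whose columns form $J$ groups of sizes $p_1,\dots,p_J$. A model $\gamma$ is a set of groups. Its design $Z_\gamma$ has $p_\gamma$ columns and column span $\mathcal V_\gamma$. The model space $\Gamma$ is any collection of models with $p_\gamma\le d$ and $Z_\gamma$ of full column rank, so hierarchical constraints are allowed.

We work with the linear predictor $\theta=Z\beta\in\mathbb R^n$ and the log-likelihood
$$\ell(\theta)=\sum_{i=1}^n\ell_i(\theta_i),\qquad w_i=-\ell_i'',$$
where each $\ell_i$ is concave and twice continuously differentiable. In an exponential family with canonical link and known dispersion $\phi$, $\ell_i(t)=[y_it-b(t)]/\phi$ up to a constant. Probit regression and censored Gaussian regression with known scale also have this additive concave form.

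Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathcal U$ is the union of the spans of all sets of at most $2d$ columns.

## 2. Prior

As in Theorem 4 of RAB, we use Zellner's prior $\beta_\gamma\sim N(0,g(Z_\gamma^TZ_\gamma)^{-1})$, with $g\ge3$ absorbing the dispersion. Equivalently, $\theta\sim N(0,gI)$ on $\mathcal V_\gamma$. The default is $g=n\phi$.

The model prior $p(\gamma)$ is general. For comparisons we use that of RAB,
$$p(\gamma)\propto p^{-c|\gamma|}\binom{J}{|\gamma|}^{-1},\qquad \gamma\in\Gamma,\quad|\gamma|\le\bar J\le J/2,\quad c\ge0.\tag{1}$$
We write $p(y)=\sum_\gamma p(\gamma)p(y\mid\gamma)$.

## 3. Corrected approximate Laplace approximation

### 3.1 A shared expansion

Let $\beta_0$ be a pilot estimate, possibly computed from the same data, and let $\theta_0=Z\beta_0$. Let $q_i$ be the second-order Taylor polynomial of $\ell_i$ at $\theta_{0i}$, and $q(\theta)=\sum_iq_i(\theta_i)$. The same $q$ is used for all models. Put
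$$W_0=\operatorname{diag}(w_i(\theta_{0i})),\qquad U=Z^T[\nabla\ell(\theta_0)+W_0\theta_0],\qquad H=Z^T(W_0+I/g)Z.$$
Integrating $e^q$ against the prior gives the ALA
$$\tilde p(y\mid\gamma)=e^{q(0)}g^{-p_\gamma/2}\frac{|Z_\gamma^TZ_\gamma|^{1/2}}{|H_\gamma|^{1/2}}\exp\Big\{\tfrac12U_\gamma^TH_\gamma^{-1}U_\gamma\Big\},\tag{2}$$
where subscripts select the entries in $\gamma$. For $\beta_0=0$ this is the ALA of RAB with the Gaussian prior integrated exactly. Let $N_\gamma$ be the law of $Z_\gamma\beta$ when $\beta\sim N(H_\gamma^{-1}U_\gamma,H_\gamma^{-1})$.

### 3.2 The correction factor

The correction uses two quantities $D$ and $\tau$, specified in Section 4. For sub-Gaussian covariates they have order $d\log(np)$ and $\sqrt{\log n}$. Let $C_1,C_2$ be large constants and $\rho=C_1\sqrt D$. Fix a twice continuously differentiable $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Define
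$$r_i(\theta)=\chi\Big(\frac{\|\theta-\theta_0\|^2}{\rho^2}\Big)[\ell_i(\theta_i)-q_i(\theta_i)],\qquad R=\sum_ir_i,\qquad\zeta_\gamma=\int e^R\,dN_\gamma.$$
Then $p^\circ(y\mid\gamma)=\tilde p(y\mid\gamma)\zeta_\gamma$ is the integrated likelihood for $q+R$, a function that equals $\ell$ within distance $\rho$ of $\theta_0$.

Let $1/\kappa_\gamma$ be the smallest eigenvalue of $Z_\gamma^TZ_\gamma$ after scaling the columns to unit length. Given $\epsilon\in(0,1]$, we estimate $\zeta_\gamma$ by a random variable $X_\gamma$, defined in one of two ways.

**Subsampling, if $\tau^2D^2\le n$.** Let $m=\lceil C_2D^2\rceil$. Draw independently $\theta\sim N_\gamma$, $K\sim\text{Poisson}(m)$ and uniform indices $I_1,I_2,\dots\in\{1,\dots,n\}$. Form
$$\prod_{l=1}^K\Big[1+\frac nm\,r_{I_l}(\theta)\Big].\tag{3}$$
Let $X_\gamma$ be the average of $\lceil C_2/\epsilon^2\rceil$ independent copies of (3).

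**Annealing, if $\tau^2D^2>n$.** Let $T=\lceil C_2\tau^2D^2/(n\epsilon^2)\rceil$ and $d\pi_t\propto e^{tR}dN_\gamma$. Draw $\theta^{(0)}\sim N_\gamma$. Obtain $\theta^{(j)}$ from $\theta^{(j-1)}$ by $\lceil C_2\kappa_\gamma p_\gamma\rceil$ Gibbs updates for $\pi_{j/T}$, each redrawing a uniformly chosen coordinate of $\beta_\gamma$ from its conditional law. Set
$$X_\gamma=\exp\Big\{\frac1T\sum_{j=0}^{T-1}R(\theta^{(j)})\Big\}.\tag{4}$$

For the empty model, $X_\gamma=e^{R(0)}$ is computed once. The corrected ALA averages $k\ge1$ replicates:
$$\check p(y\mid\gamma)=\tilde p(y\mid\gamma)\,\frac1k\sum_{l=1}^kX_\gamma^{(l)},\qquad\check p(\gamma\mid y)\propto p(\gamma)\check p(y\mid\gamma).\tag{5}$$
All replicates are independent. A search algorithm can compute (5) when it first visits a model and then store it.

We count arithmetic operations, scalar function evaluations and standard random draws. As in RAB, the count excludes quantities shared by all models: the pilot, the $q_i$, and the entries of $U$, $H$ and $Z^TZ$.

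## 4. Theory

### 4.1 Accuracy and cost

The first result concerns a fixed dataset, and $E_{\rm MC}$ denotes expectation over the draws in Section 3.2. It assumes a sparse point $\theta^*$ that is nearly stationary in sparse directions. This point need not generate the data, and its coefficients may be arbitrarily small.

Fix $C_0\ge1$. Let $0\le M\le C_0$, $D\ge d\log(np)$ and $1\le\tau^2\le D$. The constant $c_1>0$ below is small and depends only on $C_0$.

**(A1)** Every $u\in\mathcal U$ with $\|u\|^2=n$ satisfies
$$\sum_iw_i(\theta_i^*)u_i^2\ge n/C_0,\qquad\sum_i(|u_i|-\tau)_+^2\le D.$$

**(A2)** $w_i(t)\le C_0$ and $|w_i(t)-w_i(t')|\le M\min\{1,|t-t'|\}$ for all $i,t,t'$. If $D^2\le c_1n$, this is needed only for $t,t'\in[\theta_i^*-1,\theta_i^*+1]$.

**(A3)** $\theta^*\in\mathcal V_{\gamma^*}$ for some $\gamma^*\in\Gamma$ with $p(\gamma^*)\ge e^{-C_0D}$. Also $\|\theta^*\|^2\le C_0g$, $d\log g\le C_0D$, and
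$$u^T\nabla\ell(\theta^*)\le C_0\sqrt D\,\|u\|\quad\text{for all }u\in\mathcal U.$$

**(A4)** $\beta_0$ has at most $d$ non-zero entries, and $\|\theta_0-\theta^*\|\le C_0\sqrt D$.

**(A5)** $\tau^2D\le c_1n$.

Condition (A1) says that a sparse linear predictor cannot be carried by a few observations. It does not restrict correlations between columns. Condition (A2) holds for logistic and probit regression, and its local form covers Poisson regression with bounded $\theta_i^*$.

Condition (A4) is the usual sparse prediction rate. By the proof of Lemma S3, after enlarging $C_0$ it holds for any $d$-sparse point with $\ell(\theta_0)\ge\ell(\theta^*)-D$. Under the standard conditions of Negahban et al. (2012), one can use the $\ell_1$-penalized estimator truncated to its $d$ largest entries.

**Theorem 1.** *There are constants $C_1,C_2,c_1,C$, depending only on $C_0$ and $\chi$, such that the following hold under (A1)–(A5).*

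*(i) For every non-empty $\gamma\in\Gamma$, the expected cost of $\check p(y\mid\gamma)$ is at most*
$$Ck\epsilon^{-2}p_\gamma D^2\ \text{ if }\tau^2D^2\le n,\qquad Ck\epsilon^{-2}p_\gamma D^2\,\kappa_\gamma\tau^2\log n\ \text{ otherwise.}$$

*(ii) The posterior probabilities satisfy*
$$E_{\rm MC}\sum_{\gamma\in\Gamma}|\check p(\gamma\mid y)-p(\gamma\mid y)|\le2\epsilon+4e^{-2D}.$$

*(iii) If $p(y\mid\gamma)\ge e^{-D}p(y)$, then*
$$E_{\rm MC}\left|\frac{\check p(y\mid\gamma)}{p(y\mid\gamma)}-1\right|\le\epsilon+2e^{-D}.$$

*(iv) For every $S\subseteq\Gamma$,*
$$E_{\rm MC}\,\check p(S\mid y)\le4\,p(S\mid y)+4e^{-2D}+(4\epsilon)^{k/2}.$$

*(v) The uncorrected ALA (2) satisfies*
$$\sum_\gamma|\tilde p(\gamma\mid y)-p(\gamma\mid y)|\le CM\tau\sqrt{D^3/n}+2e^{-2D}.$$

Part (ii) applies however diffuse the posterior is. Part (iv) transfers any polynomial concentration rate of the exact posterior to the corrected ALA, taking $\epsilon=1/8$ and $k$ of order $\log(np)$. Part (v) shows that no simulation is needed when $\tau^2D^3\ll n$.

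The proof also shows that $\check p(y\mid\gamma)$ is positive and unbiased for $p^\circ(y\mid\gamma)$. A pseudo-marginal sampler based on it (Andrieu and Roberts, 2009) therefore has a stationary law on models within $2e^{-2D}$ of the exact posterior in $L_1$.

### 4.2 Concentration on the optimal model

We now obtain a statement in the form of Theorem 4 of RAB. Consider a canonical exponential family, with $Z$ and $\theta^*$ non-random and $y\sim F^*$. Put $L=\log(np)$ and
$$\|u\|_*^2=\sum_iw_i(\theta_i^*)u_i^2,\qquad\lambda_\gamma=\min_{u\in\mathcal V_\gamma}\|\theta^*-u\|_*^2,\qquad V=\frac{M^2\tau^2D^2}{n}.$$
The quantity $V$ measures the effect of non-quadratic terms in the log-likelihood. It vanishes in the quadratic working model analysed by RAB.

**(B1)** Conditions (A1)–(A5) hold with probability at least $1-\pi_n$. For some $\sigma>0$, all $u\in\mathcal U$ with $\|u\|_*=1$, and all $0\le x\le C_3D$,
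$$P_{F^*}\big(u^T\nabla\ell(\theta^*)>\sigma\sqrt{2x}+C_0\big)\le e^{-x}.$$

**(B2)** For some $\nu\le C_0L$ and all $\gamma\in\Gamma$,
$$\log\frac{p(\gamma^*)}{p(\gamma)}\ge\nu\,|\gamma\setminus\gamma^*|-C_0L\,|\gamma^*\setminus\gamma|.$$

**(B3)** For all $\gamma\in\Gamma$, $\ \lambda_\gamma\ge C_3\sum_{j\in\gamma^*\setminus\gamma}(L+V+p_j\log g)$.

The tail bound in (B1) holds for sub-Gaussian outcomes when $\theta^*$ solves the expected score equations, so that $\gamma^*$ is KL-optimal. For well-specified logistic or Poisson regression with bounded $\theta_i^*$ and $D^2=o(n)$, Bernstein's inequality and (S.1) give it for any $\sigma>1$ and large $n$.

**Theorem 2.** *Fix $r>0$ and $a\in(0,1]$ with $a\sigma^2<1$. There is $C_3$, depending only on $(C_0,\chi,\sigma,a,r)$, such that under (B1)–(B3)*
$$E\,[1-\check p(\gamma^*\mid y)]\le C_3e^{C_3V}\Delta_n+C_3(np)^{-r}+8e^{-2D}+(4\epsilon)^{k/2}+\pi_n,$$
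*where the expectation is over the data and the simulation, and*
$$\Delta_n=\sum_{j\notin\gamma^*}C_3^{p_j}\big(e^\nu g^{p_j/2}\big)^{-a}.$$

Prior (1) satisfies (B2) with $e^\nu=p^cJ/(2\bar J)$. If groups have bounded size and the smallest has $p_{\min}$ columns, then
$$\Delta_n=O\Big(\frac{\bar J^a}{p^{a(c+1)-1}g^{ap_{\min}/2}}\Big).$$
These are the exponents of $p$ and $g$ obtained by RAB, now for the KL-optimal model and a non-linear mean. When $V=O(L)$ and $\log g=O(L)$, a signal of order $\log(np)$ per missing group suffices, without their factor $|\gamma^*|$.

Signal conditions of this order are known for the exact posterior (Rognon-Vael et al., 2025; Lee et al., 2025; Li and Lu, 2026), and our proof bounds pairwise odds as in Rossell (2022). Theorem 2 attains them at the cost in Theorem 1(i).

## 5. Examples

### 5.1 Logistic regression with random covariates

**Corollary 1.** *Let $(y_i,z_i)$ be independent and identically distributed, with $y_i\in\{0,1\}$ and $\Sigma=E(z_iz_i^T)$ positive definite. Suppose that, for a constant $B$,*
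$$E\exp\{(v^Tz_i)^2/(B^2v^T\Sigma v)\}\le2\quad\text{for all }v\ne0.$$
*Let $\beta^*$ solve the population logistic score equations, be supported on $\gamma^*\in\Gamma$, and satisfy $\beta^{*T}\Sigma\beta^*\le B^2$. Take $g=n$ and $p(\gamma^*)\ge(np)^{-Bd}$. There are constants $c,C$ depending on $B$ such that, if*
$$d\log(np)\log n\le cn,$$
*then (A1)–(A3) and (A5) hold with probability at least $1-C/(np)$, with $\tau^2=C\log n$ and $D=Cd\log(np)$.*

The logistic model may be misspecified. Given a pilot satisfying (A4), the exact posterior is thus recovered at a cost per model of
$$O\big(k\epsilon^{-2}\kappa_\gamma\,d^3\log^2(np)\log^2n\big).$$
On the same event, $\kappa_\gamma$ is bounded if the smallest eigenvalue of $\Sigma$, rescaled to unit diagonal, is bounded below. This includes the equicorrelated designs simulated by RAB. The range of $d$ is maximal up to logarithms, since full rank requires $d\le n$.

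### 5.2 Failure of the Laplace approximation

Optimizing the expansion point for each model does not give the same range. The following is a simple instance of a phenomenon described by Shun and McCullagh (1995).

**Proposition 1.** *In logistic regression, suppose that $Z_\gamma^T(y-\tfrac12\mathbf 1)=0$. Then the LA equals (2) with $\beta_0=0$, and for an absolute constant $c>0$,*
$$\log\frac{p(y\mid\gamma)}{\tilde p(y\mid\gamma)}\ge c\,\frac{p_\gamma^2}{n}.$$

The hypothesis holds if each row of a design is repeated with opposite responses, an operation that preserves (A1) with $D$ doubled. The LA is exact for the empty model. Hence, if $\Gamma=\{\emptyset,\gamma\}$ and $p_\gamma^2\gg n$, there are prior odds for which the LA posterior and the exact posterior concentrate on different models.

## 6. Discussion

A shared quadratic expansion is enough to approximate the exact model posterior at least-squares cost, up to logarithmic factors. The result has the following limits.

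The correction is random, needs a pilot, and reads rows of the data in addition to the shared statistics. Its cost depends on the largest allowed model size $d$, and the theorem says nothing about how many models a search must visit. The constants have not been optimized or tested numerically.

Condition (A1) is a design assumption that RAB do not need. Collinearity does not affect accuracy, but it enters the annealing cost through $\kappa_\gamma$. Orthonormalizing $Z_\gamma$ removes that factor at cost $np_\gamma^2$.

Theorem 1 covers nearly linear $d$ for logistic regression, but only $D=O(\sqrt n)$ for Poisson regression. With default priors and a non-quadratic likelihood, Theorem 2 is informative when $V$ is small relative to $\log(np)$, which restricts $d$ to about $\sqrt n$. Non-local priors and unknown dispersion are not treated.

## Supplementary material

Below, $C$ depends only on $C_0$ and $\chi$ unless stated otherwise, and may change between lines. We choose $C_1$ first, then $c_1$ small and $C_2$ large. Put $\eta=M\tau\sqrt{D/n}$, so that $V=\eta^2D$ and $\eta\le C_0\sqrt{c_1}$.

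### S1. Auxiliary results on the remainder

For $u\in\mathcal U$ with $\|u\|^2=n$, let $b_i(u)=(|u_i|-\tau)_+$. By (A1), $|u_i|\le\tau+\sqrt D\le2\sqrt D$. Hence
$$\max_i|v_i|\le2\sqrt{D/n}\,\|v\|\qquad(v\in\mathcal U).\tag{S.1}$$
We use (A2) only at points obtained by adding to $\theta^*$ at most two vectors of $\mathcal U$ of length $O(\sqrt D)$. By (S.1), their coordinates are within $O(D/\sqrt n)$ of those of $\theta^*$. This justifies the local form of (A2).

**Lemma S1.** *If $u,v\in\mathcal U$ and $\|v\|\le h\sqrt D$, then, at points where (A2) applies,*
$$\sum_i|w_i(\theta_i+v_i)-w_i(\theta_i)|\,u_i^2\le(3h+2)\eta\|u\|^2.$$

*Proof.* Take $\|u\|^2=n$, and write $v=t\bar v$ with $\|\bar v\|^2=n$ and $0\le t\le h\sqrt{D/n}$. We have
$$\min\{1,t|\bar v_i|\}\le t\tau+\min\{1,tb_i(\bar v)\},\qquad u_i^2\le2\tau^2+2b_i(u)^2.$$
Also $\sum_ib_i(\bar v)\le\sqrt{nD}$. The sum in the lemma is therefore at most
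$$M\big[t\tau n+2\tau^2t\sqrt{nD}+2D\big]\le M[3t\tau n+2D]\le(3h+2)\eta n,$$
using $\tau^2D\le n$ and $\tau\ge1$. ∎

**Lemma S2.** *Let $\mathcal W$ be a span of at most $2d$ columns that contains $\theta_0$. Everywhere on $\mathcal W$, with derivatives taken along $\mathcal W$,*
$$|R|\le C\eta D,\qquad\|\nabla R\|\le C\sqrt V,\qquad\|\nabla^2R\|_{\rm op}\le C\eta.$$
*For $|t|\le2$, the eigenvalues of $-\nabla^2(q+tR)$ on $\mathcal W$ lie in $[1/(4C_0),2C_0]$.*

*Proof.* On the ball $\|\theta-\theta_0\|\le2\rho$, Lemma S1 bounds the Hessian of $\ell-q$ by $C\eta$. This function and its gradient vanish at $\theta_0$, so they are bounded on the ball by $C\eta\rho^2$ and $C\eta\rho$, respectively. The cutoff vanishes outside the ball, and its first two derivatives are $O(1/\rho)$ and $O(1/\rho^2)$. The product rule gives the three bounds.

By (A1), (A2), (A4) and Lemma S1, the eigenvalues of $-\nabla^2q$ on $\mathcal W$ lie in $[1/C_0-C\eta,\,C_0]$. Taking $c_1$ small gives the last claim. ∎

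For a model $\gamma$, apply Lemma S2 with $\mathcal W$ spanned by $Z_\gamma$ and the columns used by the pilot. Let $\psi(t)=\log\int e^{tR}dN_\gamma$. The Brascamp–Lieb (1976) inequality states that a density $e^{-f}$ with $\nabla^2f\succeq\alpha I$ satisfies $\operatorname{Var}(F)\le\alpha^{-1}E\|\nabla F\|^2$. Hence
$$0\le\psi''(t)=\operatorname{Var}_{\pi_t}(R)\le CV\qquad(|t|\le2).\tag{S.2}$$

**Lemma S3.** *If $C_1$ is large enough, then $|p^\circ(y\mid\gamma)-p(y\mid\gamma)|\le e^{-2D}p(y)$ for every $\gamma\in\Gamma$.*

*Proof.* By (A2)–(A4), $u^T\nabla\ell(\theta_0)\le2C_0^2\sqrt D\|u\|$ on $\mathcal U$. Take $\mathcal W$ as above. The functions $\ell$ and $q+R$ agree on the ball of radius $\rho$ about $\theta_0$. By Lemma S2, on its boundary in $\mathcal W$ both are at most
$$\ell(\theta_0)+2C_0^2\sqrt D\rho-\frac{\rho^2}{8C_0}\le\ell(\theta_0)-\frac{\rho^2}{16C_0},$$
provided $C_1\ge32C_0^3$. Both functions are concave on $\mathcal W$, so the last bound also holds outside the ball. Integrating against the prior,
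$$|p^\circ(y\mid\gamma)-p(y\mid\gamma)|\le\exp\{\ell(\theta_0)-C_1^2D/(16C_0)\}.$$

To bound $p(y)$ below, consider a unit cube in $\mathcal V_{\gamma^*}$ centred at $\theta^*$. Its points are within $\sqrt D$ of $\theta^*$. On it, $\ell\ge\ell(\theta^*)-2C_0D$, and the prior density is at least
$$(2\pi g)^{-d/2}\exp\{-(\|\theta^*\|^2+D)/g\}.$$
Concavity and (A3)–(A4) give $\ell(\theta_0)\le\ell(\theta^*)+C_0^2D$. Thus $p(y)\ge\exp\{\ell(\theta_0)-C'D\}$, where $C'$ depends on $C_0$ but not on $C_1$. It suffices to take $C_1^2\ge16C_0(C'+2)$. ∎

We shall use an elementary inequality. For non-zero vectors $x,x'$ with non-negative entries,
$$\left\|\frac{x'}{\|x'\|_1}-\frac{x}{\|x\|_1}\right\|_1\le\frac{2\|x'-x\|_1}{\|x\|_1}.\tag{S.3}$$
Together with Lemma S3, it gives
$$\sum_\gamma|p^\circ(\gamma\mid y)-p(\gamma\mid y)|\le2e^{-2D}.\tag{S.4}$$

### S2. Auxiliary results on the correction factor

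**Lemma S4.** *If $C_2$ is large enough, then $X_\gamma>0$, $E_{\rm MC}X_\gamma=\zeta_\gamma$ and $E_{\rm MC}|X_\gamma/\zeta_\gamma-1|\le\epsilon$. The expected cost of $X_\gamma$ is bounded as in Theorem 1(i) with $k=1$.*

*Proof.* **Subsampling.** Here $\tau^2D^2\le n$. All $r_i(\theta)$ vanish unless $\theta-\theta_0=t\bar v$ with $\bar v\in\mathcal U$, $\|\bar v\|^2=n$ and $0\le t\le C\sqrt{D/n}$. In that case $|r_i|\le Mt^3|\bar v_i|^3/6$. By (A1),
$$|\bar v_i|\le2\sqrt D,\qquad\sum_i\bar v_i^6\le32(\tau^4n+D^3).$$
Since $\tau^2\le D$ and $\tau^2D^2\le n$,
$$n|r_i|\le\frac{CD^3}{\sqrt n}\le CD^2,\qquad n\sum_ir_i^2\le C\Big(\frac{\tau^4D^3}{n}+\frac{D^6}{n^2}\Big)\le CD^2.$$
For large $C_2$, every factor in (3) is thus at least $1/2$, and $(n/m)\sum_ir_i^2\le1$.

Given $\theta$, the Poisson generating function shows that (3) has mean $e^{R(\theta)}$ and second moment $\exp\{2R(\theta)+(n/m)\sum_ir_i^2\}$. It is therefore unbiased for $\zeta_\gamma$. By (S.2) and $V\le C_0^2$, its second moment divided by $\zeta_\gamma^2$ is at most
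$$\exp\{1+\psi(2)-2\psi(1)\}\le C.$$
Averaging $\lceil C_2/\epsilon^2\rceil$ copies gives the error bound.

After one Cholesky factorization, drawing $\beta_\gamma$ costs $O(p_\gamma^2)$. The cutoff costs $O(d^2)$ from the Gram matrix, and each sampled row costs $O(p_\gamma)$. A copy of (3) thus has expected cost $O(p_\gamma D^2)$.

**Annealing: unbiasedness.** Put $\delta=1/T$. The updates at stage $j$ preserve $\pi_{j\delta}$. By induction, for bounded $F$,
$$E_{\rm MC}\Big[e^{\delta\sum_{l<j}R(\theta^{(l)})}F(\theta^{(j)})\Big]=e^{\psi(j\delta)}\int F\,d\pi_{j\delta}.$$
Taking $j=T-1$ and $F=e^{\delta R}$ gives $E_{\rm MC}X_\gamma=e^{\psi(1)}=\zeta_\gamma$.

**Annealing: error.** We use the following theorem of Ascolani et al. (2024), in its coordinate-wise form.

> Let $\pi\propto e^{-f}$ on $\mathbb R^N$, with $\nabla^2f\succeq\alpha I$ and $\partial_{jj}f\le\alpha'$ for every $j$. The random-scan Gibbs kernel $P$ satisfies $\mathrm{KL}(\mu P\,\|\,\pi)\le[1-\alpha/(\alpha'N)]\,\mathrm{KL}(\mu\,\|\,\pi)$ for every $\mu$.

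Scale the columns of $Z_\gamma$ to unit length, which does not change the chain of linear predictors. By Lemma S2, the theorem applies to $\pi_t$ with $\alpha=1/(4C_0\kappa_\gamma)$ and $\alpha'=3C_0$. For large $C_2$, each stage therefore at least halves the divergence from its target.

Let $\mu_j$ be the law of $\theta^{(j)}$, and put
$$h_j=\mathrm{KL}(\mu_j\,\|\,\pi_{j\delta}),\qquad\omega_j=\psi((j+1)\delta)-\psi(j\delta)-\delta\int R\,d\mu_j.$$
Then $h_0=0$ and $\mathrm{KL}(\mu_j\,\|\,\pi_{(j+1)\delta})=h_j+\omega_j$, so $h_{j+1}\le(h_j+\omega_j)/2$. The entropy inequality $\int F\,d\mu\le\mathrm{KL}(\mu\,\|\,\pi)+\log\int e^Fd\pi$, with $F=-2\delta R$, gives
$$\omega_j\le\tfrac12h_j+[\psi((j+1)\delta)-\psi(j\delta)]+\tfrac12[\psi((j-2)\delta)-\psi(j\delta)].$$
The first-order Taylor terms cancel. By (S.2), $\omega_j\le h_j/2+z$ with $z=CV\delta^2$. It follows that $h_{j+1}\le3h_j/4+z/2$. Hence $h_j\le2z$ and $\omega_j\le2z$ for all $j$, and
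$$-E_{\rm MC}\log(X_\gamma/\zeta_\gamma)=\sum_{j=0}^{T-1}\omega_j\le CV/T.$$
The ratio $X_\gamma/\zeta_\gamma$ has mean one, so it is the density of a probability measure $Q$ with respect to the law $P_0$ of the simulated path. The left side above is $\mathrm{KL}(P_0\,\|\,Q)$. Pinsker's inequality gives
$$E_{\rm MC}|X_\gamma/\zeta_\gamma-1|\le\sqrt{2CV/T}\le\epsilon$$
for large $C_2$.

**Annealing: cost.** Store the current $\theta$. Let $f(x)$ be the negative log conditional density of one coordinate. Changing that coordinate moves $\theta$ along one column, so $f$ and $f'$ cost $O(n)$ to evaluate. By Lemma S2, $\alpha_0\le f''\le\alpha'$, where $\alpha_0=1/(4C_0)$.

At the conditional mean under $N_\gamma$, we have $|f'|\le C\sqrt V\le C\sqrt n$. Each gradient step of size $1/\alpha'$ multiplies $|f'|$ by at most $1-\alpha_0/\alpha'$. After $O(\log n)$ steps we reach $x_0$ with $f'(x_0)^2\le\alpha_0$. Rejection sampling from the Gaussian envelope
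$$\exp\{-f(x_0)-f'(x_0)(x-x_0)-\alpha_0(x-x_0)^2/2\}$$
then accepts with probability at least $e^{-1/2}\sqrt{\alpha_0/\alpha'}$. An exact update thus has expected cost $O(n\log n)$.

Since $\tau^2D^2>n$, we have $T\le C\tau^2D^2/(n\epsilon^2)$. The total cost is
$$O(T\kappa_\gamma p_\gamma n\log n)=O(\epsilon^{-2}\kappa_\gamma p_\gamma\tau^2D^2\log n).$$
This also covers the initial linear algebra. ∎

### S3. Proof of Theorem 1

Part (i) follows from Lemma S4, because (2) costs $O(p_\gamma^3)$ and $p_\gamma\le D$.

Averaging replicates does not increase the $L_1$ error. Lemmas S3 and S4 therefore give
$$E_{\rm MC}|\check p(y\mid\gamma)-p(y\mid\gamma)|\le\epsilon\,p(y\mid\gamma)+2e^{-2D}p(y).$$
This proves (iii). Multiplying by $p(\gamma)$, summing and applying (S.3) proves (ii).

For (iv), let $p^\circ(y)=\sum_\gamma p(\gamma)p^\circ(y\mid\gamma)$ and
$$Y_l=\frac1{p^\circ(y)}\sum_\gamma p(\gamma)\tilde p(y\mid\gamma)X_\gamma^{(l)}.$$
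The $Y_l$ are independent and positive, with mean one and $E_{\rm MC}|Y_l-1|\le\epsilon$. Hence
$$P(Y_l<1/2)\le2E_{\rm MC}(1-Y_l)_+\le\epsilon.$$
Their average can be below $1/4$ only if more than $k/2$ of them are below $1/2$. This has probability at most $2^k\epsilon^{k/2}$. Outside that event,
$$\check p(S\mid y)\le\frac4{p^\circ(y)}\sum_{\gamma\in S}p(\gamma)\check p(y\mid\gamma).$$
The right side has expectation $4p^\circ(S\mid y)$, which is at most $4p(S\mid y)+4e^{-2D}$ by (S.4).

For (v), Lemma S2 gives $|\log\zeta_\gamma|\le C\eta D$ for all $\gamma$. By (S.3), the $L_1$ distance between the posteriors $\tilde p$ and $p^\circ$ is at most $\min\{2,2(e^{C\eta D}-1)\}$. This is $O(\eta D)$, and (S.4) completes the proof. ∎

### S4. Proof of Theorem 2

Constants may now also depend on $(\sigma,a,r)$. We may assume $\Delta_n\le1$ and $\pi_n<1$. Let $\mathcal E$ be the event that (A1)–(A5) hold. Outside $\mathcal E$ the procedure may return any probability vector, which contributes at most $\pi_n$.

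On $\mathcal E$, the point $\theta^*$ is itself a valid pilot. In this section $q,R,\tilde p,p^\circ$ and $N_\gamma$ are built at $\theta^*$. Let $O_\gamma=p^\circ(\gamma\mid y)/p^\circ(\gamma^*\mid y)$. By Theorem 1(iv) and (S.4), it suffices to bound
$$4\sum_{\gamma\ne\gamma^*}E_{F^*}\big[\min\{1,O_\gamma\}\mathbb 1_{\mathcal E}\big]\tag{S.5}$$
by the first two terms in the theorem.

**The Gaussian factor.** Put
$$A=\operatorname{diag}(w_i(\theta_i^*))+I/g,\qquad e=A^{-1}[\nabla\ell(\theta^*)-\theta^*/g],\qquad\hat\theta=\theta^*+e.$$
Projections below are orthogonal for $\langle u,v\rangle_A=u^TAv$. On $\mathcal U$, the norm $\|\cdot\|_A$ is equivalent to $\|\cdot\|$ and is at least $\|\cdot\|_*$. Let $P_\gamma$ project onto $\mathcal V_\gamma$. Completing the square gives
$$\tilde p(y\mid\gamma)\propto g^{-p_\gamma/2}\det(A|_{\mathcal V_\gamma})^{-1/2}\exp\{-\tfrac12\|(I-P_\gamma)\hat\theta\|_A^2\},$$
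where the determinant is taken in a Euclidean orthonormal basis. Moreover, $N_\gamma$ is the law of $P_\gamma(\hat\theta+G)$ with $G\sim N(0,A^{-1})$.

Fix $\gamma\ne\gamma^*$. Let $d_+$ and $d_-$ count the columns in $\gamma\setminus\gamma^*$ and $\gamma^*\setminus\gamma$. Let $P$ project onto $\mathcal V_\gamma+\mathcal V_{\gamma^*}$, and put
$$Q_+=\|(P-P_{\gamma^*})\hat\theta\|_A^2,\qquad Q_-=\|(P-P_\gamma)\hat\theta\|_A^2.$$
The Schur complements of $A$ relative to $\mathcal V_{\gamma\cap\gamma^*}$ have dimensions $d_+$ and $d_-$, and eigenvalues in $[1/C,C]$. Therefore
$$\log\frac{\tilde p(y\mid\gamma)}{\tilde p(y\mid\gamma^*)}\le\frac{Q_+-Q_-}2-\frac{d_+-d_-}2\log g+C(d_++d_-).\tag{S.6}$$

**The correction.** By (S.2), $0\le\log\zeta_\gamma-\int R\,dN_\gamma\le CV$. By Lemma S2, $R$ is $C\sqrt V$-Lipschitz on $\mathcal V_\gamma+\mathcal V_{\gamma^*}$. Couple $N_\gamma$ and $N_{\gamma^*}$ through the same $G$. For any fixed $\delta\in(0,1/2]$, with constants now depending on $\delta$,
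$$\begin{aligned}\log(\zeta_\gamma/\zeta_{\gamma^*})&\le CV+C\sqrt V\big(\sqrt{Q_++d_+}+\sqrt{Q_-+d_-}\big)\\&\le\tfrac\delta2(Q_++Q_-)+C(V+d_++d_-).\end{aligned}\tag{S.7}$$

**The noise.** Let $f=(I-P_\gamma)\theta^*$, so $\|f\|_A^2\ge\lambda_\gamma$. Let $\mathcal F$ be the span of $f$ and the range of $P-P_{\gamma^*}$. This subspace is non-random and has dimension at most $d_++1$. Let $Y$ be the squared $A$-norm of the projection of $e$ onto $\mathcal F$.

We have $Q_+\le Y$. Projecting onto $f$ and using $(x+x')^2\ge\delta x^2/(1+\delta)-\delta x'^2$ gives $Q_-\ge\delta\lambda_\gamma/2-\delta Y$. Put $\Upsilon=(1+2\delta)Y/2$ and
$$\Xi_\gamma=\sum_{j\in\gamma\setminus\gamma^*}\Big(\nu+\frac{p_j}2\log g\Big)+\frac{r+1}aL\,|\gamma^*\setminus\gamma|.$$
Then $0\le\Xi_\gamma\le CD$, the lower bound following from $\Delta_n\le1$. Combining (S.6), (S.7) and (B2) leaves a term $-\delta\lambda_\gamma/8$. For large $C_3$, (B3) makes this term absorb all costs of the missing groups, so on $\mathcal E$,
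$$\log O_\gamma\le\Upsilon-\Xi_\gamma+Cd_++CV\,\mathbb 1\{\gamma\supset\gamma^*\}.\tag{S.8}$$

The unit sphere of $\mathcal F$ has a $\delta$-net with at most $(3/\delta)^{d_++1}$ points. At each such point $u$, we have $\|u\|_*\le1$ and $|u^T\theta^*|/g\le C$. Since $\sqrt Y\le(1-\delta)^{-1}\max_u\langle u,e\rangle_A$, (B1) gives
$$P_{F^*}(\Upsilon>\sigma_1^2x+C)\le(3/\delta)^{d_++1}e^{-x},\qquad\sigma_1^2=\frac{(1+2\delta)(1+\delta)}{(1-\delta)^2}\sigma^2,$$
for $0\le x\le C_3D$. Choose $\delta$ so that $a\sigma_1^2<1$, and $C_3$ so that $\Xi_\gamma/\sigma_1^2\le C_3D$. Using $a\le1$ and integrating the tail,
$$E_{F^*}\min\{1,e^{\Upsilon-\Xi_\gamma}\}\le Ce^{-a\Xi_\gamma}\Big[1+(3/\delta)^{d_++1}\int_0^{\Xi_\gamma}ae^{at-t/\sigma_1^2}dt\Big]\le C^{d_++1}e^{-a\Xi_\gamma}.$$

**Summation.** By (S.8), and summing over the sets of added and deleted groups, (S.5) is at most
$$Ce^{CV}(e^{\Delta_n}-1)+Ce^{\Delta_n}\big[(1+(np)^{-r-1})^J-1\big].$$
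Since $\Delta_n\le1$ and $J\le p$, this is at most $C_3e^{C_3V}\Delta_n+C_3(np)^{-r}$. ∎

### S5. Proofs for Section 5

**Proof of Corollary 1.** Constants depend on $B$. On each coordinate subspace of dimension $\min\{2d,p\}$, take a $1/4$-net of the sphere $v^T\Sigma v=1$. There are at most $(9p)^{2d}$ points in total.

By Cauchy–Schwarz and sub-Gaussianity, there is a constant $B'$ with
$$E[(v^Tz_i)^2\mathbb 1\{|z_i^T\beta^*|>B'\}]\le1/2.$$
The logistic curvature is bounded below on $[-B',B']$, so $E[w_i(z_i^T\beta^*)(v^Tz_i)^2]\ge1/C$. Apply Bernstein's inequality on the nets to the weighted and unweighted quadratic forms. Apply the sub-Gaussian tail bound to the score, whose summands are centred. With probability at least $1-C/(np)$, every $2d$-sparse $v$ with $v^T\Sigma v=1$ then satisfies
$$\frac n2\le\|Zv\|^2\le2n,\qquad\sum_iw_i(\theta_i^*)(z_i^Tv)^2\ge\frac nC,\qquad(Zv)^T\nabla\ell(\theta^*)\le C\sqrt{nd\log(np)}.$$
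This gives (A3) and the first part of (A1). It also bounds $\kappa_\gamma$ by four times its population counterpart.

For the second part of (A1), put $\tau_0=B\sqrt{\log n}$. At a net point,
$$E\exp\{(|v^Tz_i|-\tau_0)_+^2/B^2\}\le1+2e^{-\tau_0^2/B^2}=1+2/n.$$
By Markov's inequality and a union bound, with probability at least $1-1/(np)$ the squared distance from $Zv$ to $[-\tau_0,\tau_0]^n$ is at most $Cd\log(np)$ at all net points.

A sparse $v$ with $\|Zv\|^2=n$ has $v^T\Sigma v\le2$, so it lies in twice the convex hull of its net. Distance to a convex set is convex, so (A1) holds with any $\tau\ge2\tau_0$ and $D=Cd\log(np)$. Condition (A2) holds for the logistic curvature, and (A5) follows from the assumed bound on $d$. ∎

**Proof of Proposition 1.** The posterior mode under $\gamma$ is zero, so the LA equals (2) with $\beta_0=0$. The remainder is
$$\ell_i(t)-q_i(t)=t^2/8-\log\cosh(t/2).$$
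It is non-negative, and at least a constant multiple of $t^4$ for $|t|\le2$.

Under $N_\gamma$, $\theta_i\sim N(0,\varsigma^2h_i)$, where $\varsigma^2=(1/4+1/g)^{-1}\in[1,4]$ and the leverages satisfy $h_i\le1$ and $\sum_ih_i=p_\gamma$. The expected remainder of observation $i$ is thus at least $ch_i^2$. By Jensen's inequality and Cauchy–Schwarz,
$$\log\frac{p(y\mid\gamma)}{\tilde p(y\mid\gamma)}\ge\int(\ell-q)\,dN_\gamma\ge c\sum_ih_i^2\ge c\,\frac{p_\gamma^2}{n}.\qquad∎$$
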